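# The Price of Deterring Coordinated Delay in Time-Aware Data Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-aware reward schemes pay a party more for sharing its data earlier. Their guarantees treat one party at a time, although a firm may own several datasets and parties may agree on side payments. We determine, up to absolute constants, the cost of extending the guarantees of Chen et al. (NeurIPS 2025) to groups. Suppose that $n$ parties with a superadditive valuation are paid from the value they create, and that no group of at most $k$ parties may gain by delay. For all $2\le k\le n$, the largest fraction of its time-aware Shapley reward that every party can be guaranteed is
$$\Theta\!\left(\frac1n\exp\Big(2\sqrt{\ln n\cdot\ln\tfrac{k}{k-1}}\Big)\right).$$
This is $\Theta(4^{\sqrt{\log_2 n}}/n)$ already for pairs, and $\Theta(1/n)$ once $k\ge\ln n$. The impossibility assumes neither linearity nor symmetry. The matching scheme satisfies all eight incentives of Chen et al.

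## 1 Introduction

In *collaborative machine learning*, a mediator pools the data of several parties and rewards each for its contribution. Chen et al. [1] study parties who join at different times. They formulate eight incentives and satisfy them, for every non-negative superadditive valuation, by averaging Shapley values over time. In particular, no single party gains by waiting.

A party, however, need not be an independent decision maker. In [1, App. A], a firm with several datasets is advised to register them as separate parties and to submit each promptly in order to maximize its reward. Such a firm cares about the *sum* of its payments. Delaying one dataset can make another indispensable, so the advice can fail (Sec. 4). **Can the schemes be repaired so that no small group gains by delay? How much of each party's reward survives the repair?**

We show that **even deterring pairs can force some punctual party down to an $n^{-1+o(1)}$ fraction of its reward**, and we find the optimal fraction for every group size.

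There are two challenges. The first is to *rule out every scheme*, including those tailored to the valuation. In Sec. 5, we construct a valuation in which many parties become indispensable after a few delays, and we show that their claims accumulate at a single vector of joining times. The second challenge is to *attain the bound without losing any existing incentive*. In Sec. 6, we do so by replacing the average of marginal contributions with a concave power of them, whose exponent depends on how many parties are missing.

## 2 Related Work

**Early Arrival.** Ge et al. [2] and Aziz et al. [3] study early arrival when value is divided online, and Lim [4] studies payments under which no entrant defers. As in [1], the deviator is a single party.

**Collusion.** It is classical that groups can manipulate the Shapley value, including by excluding a member's resource [5, 6]. The Banzhaf value is neutral to certain pairwise agreements [5], but collusion neutrality, efficiency and the null player property are incompatible [7]. Recent work treats reallocation within coalitions [8] and false names in data attribution [9]. Our condition is one-sided and allows value to remain undistributed. To our knowledge, no bound was known on how well Shapley rewards can be approximated under it.

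**Borrowed Tools.** We use Owen's integral formula for the Shapley value [10]. The outer layer of our valuation adapts the tribes function of Ben-Or and Linial [11]. Averaging monotonicity constraints over random instances follows Immorlica et al. [12]. The functional in Sec. 6 is built from the Luxemburg norm of a variable-exponent Lebesgue space [13].

## 3 Problem Formulation

Let $N=\{1,\dots,n\}$. As in [1], a *valuation* assigns a value $v_C\ge0$ to each $C\subseteq N$ and is *superadditive*: $v_{B\cup C}\ge v_B+v_C$ for disjoint $B,C$. We omit braces around singletons. With the surplus $U\triangleq v_N-\sum_i v_i$, superadditivity gives
$$v_i\le v_{C\cup i}-v_C\le v_i+U\qquad(i\notin C).\tag{1}$$

The joining times form a vector $\mathbf t\in\mathbb Z_{\ge0}^n$ with minimum $0$, and $N_\tau\triangleq\{i:t_i\le\tau\}$. A *scheme* assigns rewards $r_i(\mathbf t)$, which may depend arbitrarily on $v$. We consider monetary rewards and call a scheme **feasible** if $r_i(\mathbf t)\ge0$ and $\sum_i r_i(\mathbf t)\le v_N$ always hold.

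For $i\in S$ and $q\in(0,1)$, form $R\subseteq S\setminus i$ by omitting each party independently with probability $q$. Define the polynomial
$$\Delta_i^S(q)\triangleq\mathbb E[v_{R\cup i}-v_R].$$
The Shapley value of $i$ in the game restricted to $S$ is $\varphi_i(S)=\int_0^1\Delta_i^S(q)\,dq$ [10]. For $i\notin S$, put $\varphi_i(S)\triangleq v_i$. Then $\sum_{i\in N}\varphi_i(S)=v_S+\sum_{i\notin S}v_i\le v_N$.

Fix positive weights $(w_\tau)_{\tau\ge0}$ that sum to $1$. The **time-aware Shapley reward** is the feasible scheme
$$r_i^\circ(\mathbf t)\triangleq\sum_{\tau\ge0}w_\tau\,\varphi_i(N_\tau).$$
For $w_\tau=(1-e^{-\gamma})e^{-\gamma\tau}$, this is exactly the time-aware data valuation scheme of [1, Sec. 6.2]. Indeed, both multiply the Harsanyi dividend of each $C$ with $|C|\ge2$ by $e^{-\gamma\max_{i\in C}t_i}$ and divide it equally. Remark 6.2 treats the other scheme of [1].

A scheme is **$\alpha$-fair** if $r_i(\mathbf t)\ge\alpha\,r_i^\circ(\mathbf t)$ for all $i$ and $\mathbf t$. For $2\le k\le n$, we write
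$$b\triangleq\ln\frac{k}{k-1}\in\Big[\frac1k,\frac1{k-1}\Big],\qquad L\triangleq\ln n,\qquad \Lambda(n,k)\triangleq\frac{e^{2\sqrt{bL}}}{n}.$$

## 4 Incentives against Coordinated Delay

The incentives of [1] are as follows. In F3 and F4, $C$ ranges over the subsets of $N\setminus\{i,j\}$.

- **F1 Non-negativity.** $r_i\ge0$.
- **F2 Individual Rationality.** $r_i\ge v_i$.
- **F3 Equal-Time Symmetry.** If $t_i=t_j$ and $v_{C\cup i}=v_{C\cup j}$ for all $C$, then $r_i=r_j$.
- **F4 Equal-Time Desirability.** If $t_i=t_j$ and $v_{C\cup i}\ge v_{C\cup j}$ for all $C$, strictly for some $C$, then $r_i>r_j$.
- **F5 Uselessness.** If all marginal contributions of $i$ vanish, then $r_i=0$.
- **F6 Necessity.** If every coalition lacking $i$ or $j$ has value $0$, then $r_i=r_j$.
- **F7 Time-based Monotonicity.** Lowering $t_i$ alone does not lower $r_i$.
- **F8 Time-based Strict Monotonicity.** Lowering $t_i$ alone raises $r_i$ if $v_{C\cup i}>v_C+v_i$ for some $C\subseteq\{j:t_j<t_i\}$.

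The mediator does not know which parties act together. We therefore extend F7 to every small group.

- **F9 $k$-Robustness.** If $|G|\le k$, $\mathbf t'\le\mathbf t$, and $\mathbf t'$ agrees with $\mathbf t$ outside $G$, then $\sum_{i\in G}r_i(\mathbf t')\ge\sum_{i\in G}r_i(\mathbf t)$.

**Failure of the Time-Aware Shapley Reward.** In the three-party glove game, $v_C=1$ if $C$ contains party 1 and at least one of parties 2 and 3, and $v_C=0$ otherwise. An owner of parties 2 and 3 receives $1/3$ at $\mathbf t=(0,0,0)$. At $\mathbf t=(0,0,1)$, it receives $w_0/2+(1-w_0)/3>1/3$. Thus $r^\circ$ is not 2-robust.

## 5 Data Valuations That Make Deterrence Expensive

Fix integers $2\le k\le g\le(n-1)/2$. Let $\ell\ge1$ be the largest power of two with $2\ell-1\le k/2$, and let $m=\lfloor (n-1)/(2g)\rfloor$.

A *block* consists of $2\ell-1$ parties arranged as a complete binary tree, together with $g$ *backup* parties. A coalition *covers* the block if it contains a backup or meets every root-to-leaf path. Each block has at most $2g$ parties, so $N$ has room for $m$ disjoint blocks and one further party $o$. Define
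$$v_C=\begin{cases}1&\text{if }o\in C\text{ and }C\text{ covers every block},\\0&\text{otherwise.}\end{cases}\tag{2}$$
This function is monotone, and any two coalitions of value $1$ share $o$. Hence it is superadditive. One may think of a model that can be deployed only when every patient population is covered.

For $T\ge1$ and nonempty $S$, let $\mathbf t^S$ assign time $0$ to $S$ and time $T$ to everyone else.

**Proposition 5.1.** *For the valuation (2), any $T\ge1$ and any feasible $k$-robust scheme, there are $S\subseteq N$ and $j\in S$ with*
$$\varphi_j(S)\ge\frac{n^{-1/g}}{16}\qquad\text{and}\qquad r_j(\mathbf t^S)\le\frac{64\,e^{bg}}{n}.$$

A leaf becomes indispensable when its ancestors and its block's backups are late. When a tree node arrives, the claims of its two subtrees add up. The backups then dilute the total claim by a factor of only about $e^b$ each. Balancing $e^{bg}$ against $n^{1/g}$ gives the main impossibility.

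**Theorem 5.2.** *For all $2\le k\le n$, there is a valuation on which every feasible, $k$-robust, $\alpha$-fair scheme has $\alpha\le2^{15}\Lambda(n,k)$.*

None of F2 to F6 or F8 is assumed. By taking expectations, the theorem also covers randomized schemes whose guarantees hold on average. Moreover, the loss is not confined to parties with small rewards.

**Corollary 5.3.** *Fix $\varepsilon\in(0,1)$. For all large $n$, there is a valuation with $v_N=1$ on which every feasible 2-robust scheme has, for some $\mathbf t$ and some $j$ with $t_j=0$,*
$$r^\circ_j(\mathbf t)\ge2^{-5-1/\varepsilon}\qquad\text{but}\qquad r_j(\mathbf t)\le128\,n^{\varepsilon-1}.$$

**Dropping the Shapley Benchmark.** For unrestricted groups, a similar loss follows from the incentives alone if a party can delay until the collaboration has closed. Let $x_i(S)$ be the reward of $i\in S$ when only $S$ takes part. Call $x$ *admissible* if, for every $S$, it is feasible and satisfies F5 and F6 for the game restricted to $S$, and
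$$\sum_{j\in G}x_j(S)\ge v_i+\sum_{j\in G\setminus i}x_j(S\setminus i)\qquad(i\in G\subseteq S).\tag{3}$$

**Theorem 5.4.** *Let $d\ge1$ and $n=3\cdot2^d-1$. There is a valuation for which every admissible $x$ pays some $S$ with $v_S=1$ a total of at most $(d+2)/2^d=O(\log n/n)$. Conversely, every valuation has an admissible $x$ that pays each $S$ at least $v_S/n$.*

## 6 A Robust Time-Aware Reward Scheme

To obtain F9, we ensure that each newcomer gains at least $k-1$ times what any one incumbent loses. Concave powers of marginal contributions have this property for the exponent $1/p(q)$, where
$$p(q)\triangleq\max\{1,\ \ln(1/q)/b\}.$$
We combine the different exponents as follows. For a polynomial $f$ that is non-negative on $(0,1)$, let
$$M_\delta(f)\triangleq\int_0^1 f(q)\Big(\frac q\delta\Big)^{p(q)}\frac{dq}{q},\qquad \Psi(f)\triangleq\inf\{\delta>0:M_\delta(f)\le1\}.$$
Put $\delta_*\triangleq e^{\,b-2\sqrt{bL}}$ and $c\triangleq1/(2n\delta_*)$. If $i\notin S$ or $U=0$, set $\psi_i(S)\triangleq v_i$. Otherwise, set
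$$\psi_i(S)\triangleq\max_{0\le\sigma\le v_i}\Big\{\sigma+cU\,\Psi\Big(\frac{\Delta_i^S-\sigma}{U}\Big)\Big\}.\tag{4}$$
The choice $\sigma=v_i$ pays the stand-alone value plus a bonus for synergy. Maximizing over $\sigma$ preserves F4 when stand-alone values differ.

**Theorem 6.1.** *For all $2\le k\le n$ and every valuation, the scheme $r_i(\mathbf t)\triangleq\sum_\tau w_\tau\psi_i(N_\tau)$ is feasible, satisfies F1 to F9, and is $\frac18\Lambda(n,k)$-fair.*

**The optimal fraction therefore lies between $\Lambda(n,k)/8$ and $2^{15}\Lambda(n,k)$, for every $n$, $k$ and choice of weights.** Equivalently, paying everyone at least $r_i^\circ$ in a $k$-robust way requires a worst-case budget of $\Theta(v_N/\Lambda(n,k))$.

*Remark 6.2 (Reward Cumulation).* The other scheme of [1] weights $\varphi_i(N_\tau)$ in proportion to $\beta^\tau$ for $0\le\tau\le\max_i t_i$. At $\mathbf t^S$ with $T=1$, it pays $j$ at least $\varphi_j(S)/(1+\beta)$. The proof of Theorem 5.2 thus gives $\alpha\le2^{14}(1+\beta)\Lambda(n,k)$ against this benchmark, for every $\beta>0$. For $\beta<1$, its rewards are at most $r_i^\circ/(1-\beta)$ with $w_\tau=(1-\beta)\beta^\tau$. Hence the order $\Lambda(n,k)$ is also tight for each fixed $\beta<1$.

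## 7 Conclusion

Superadditivity suffices to make each party join early, but extending that guarantee to pairs costs a factor of $n^{1-o(1)}$ in the worst case. We have determined this factor for all group sizes, and shown that the eight existing incentives add only a constant to it.

## A Limitations

Our results concern payments that a group can add up. They do not cover freely replicable model rewards. The constants are not optimized, and the scheme (4) uses all coalition values.

The impossibility holds under the assumptions of [1], but not for each valuation used there. For supermodular valuations, such as conditional information gain, $\varphi_i(S)$ is non-decreasing in $S$ [14], so $r^\circ$ is already $n$-robust.

We leave open the logarithmic gap in Theorem 5.4 and whether Remark 6.2 is tight for $\beta\ge1$.

## B Proofs of Theorems

We first prove two lemmas for the scheme. All functions in Lemma B.1 are polynomials that are non-negative on $(0,1)$, and inequalities between them are pointwise.

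**Lemma B.1.**

1. *$\Psi(0)=0$, and $\Psi(f)<\delta$ if and only if $M_\delta(f)<1$. If $f_1\le f_2$ and $f_1\ne f_2$, then $\Psi(f_1)<\Psi(f_2)$.*
2. *$\Psi(f)\le\delta_*(1+n\int_0^1 f)$, and $\delta_*\ge1/n$.*
3. *If $f\le1$, then $\int_0^1 f\le2\Psi(f)$.*
4. *If $\theta>0$ and $f^{1/p}\le f_1^{1/p}+\theta f_2^{1/p}$, then $\Psi(f)\le\Psi(f_1)+\theta\Psi(f_2)$.*

*Proof.* Write $K_\delta(q)=(q/\delta)^{p(q)}/q$, $u=\ln(1/q)$ and $D=\ln(1/\delta)$. Then $\ln K_\delta=D$ for $u\le b$, and $\ln K_\delta=u(D+b-u)/b$ for $u\ge b$. In both cases,
$$\ln K_\delta\le\frac{(D+b)^2}{4b}.\tag{5}$$
Since $p\ge1$, we also have $K_{\lambda\delta}\le K_\delta/\lambda$ for $\lambda\ge1$.

Part 1. For $f\ne0$, these two bounds and dominated convergence show that $M_\delta(f)$ is finite and continuous in $\delta$, and decreases strictly from $\infty$ to $0$. So $\Psi(f)>0$ is the unique solution of $M_\delta(f)=1$. The claims follow because $K_\delta>0$.

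Part 2. At $\delta=\delta_*$, the right side of (5) equals $L$, so $K_{\delta_*}\le n$. Taking $q$ near $1$ gives $1/\delta_*\le n$. For $\lambda=1+n\int f$, we get $M_{\lambda\delta_*}(f)\le(n\int f)/\lambda\le1$.

Part 3. Assume $f\neq0$ and let $\delta=\Psi(f)$. For $q\ge\delta$, we have $K_\delta(q)\ge1/\delta$. Hence $\int f\le\delta+\delta M_\delta(f)=2\delta$.

Part 4. Take $\delta_1>\Psi(f_1)$ and $\delta_2>\Psi(f_2)$, and let $\delta=\delta_1+\theta\delta_2$. Convexity of $y\mapsto y^{p(q)}$ gives
$$\Big(\frac{qf^{1/p}}{\delta}\Big)^{p}\le\frac{\delta_1}{\delta}\Big(\frac{qf_1^{1/p}}{\delta_1}\Big)^{p}+\frac{\theta\delta_2}{\delta}\Big(\frac{qf_2^{1/p}}{\delta_2}\Big)^{p}.$$
Integrating against $dq/q$ yields $M_\delta(f)\le1$. ∎

The quantity $M_\delta((\Delta_i^S-\sigma)/U)$ is affine in $\sigma$. By Part 1, the objective in (4) is therefore upper semicontinuous, and its maximum is attained.

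**Lemma B.2.** *For distinct $i,j\in S$, $\sigma\in[0,v_j]$, $q\in(0,1)$ and $a=1/p(q)$,*
$$\big(\Delta_j^{S\setminus i}(q)-\sigma\big)^a\le\big(\Delta_j^S(q)-\sigma\big)^a+\frac{\big(\Delta_i^S(q)-v_i\big)^a}{k-1}.$$

*Proof.* Form $R\subseteq S\setminus\{i,j\}$ by omitting each party independently with probability $q$. Let
$$A=\mathbb E[v_{R\cup j}-v_R]-\sigma,\qquad A'=\mathbb E[v_{R\cup\{i,j\}}-v_{R\cup i}]-\sigma,\qquad y=A-A'.$$
By (1), $A,A'\ge0$. We have $\Delta_j^{S\setminus i}(q)-\sigma=A$ and $\Delta_j^S(q)-\sigma=A-(1-q)y$. The claim is immediate if $y\le0$, so assume $0<y\le A$. Rearranging the definition of $y$,
$$\mathbb E[v_{R\cup i}-v_R]=y+\mathbb E[v_{R\cup\{i,j\}}-v_{R\cup j}].$$
Hence $\Delta_i^S(q)=qy+\mathbb E[v_{R\cup\{i,j\}}-v_{R\cup j}]\ge qy+v_i$. It remains to show
$$\big(A-(1-q)y\big)^a+\frac{(qy)^a}{k-1}\ge A^a.$$
As $a\le1$, the left side is concave in $y\in[0,A]$. It equals $A^a$ at $y=0$. At $y=A$ it equals $A^aq^ae^b$, which is at least $A^a$ because $a\ln(1/q)\le b$. ∎

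### B.1 Proof of Proposition 5.1

The choices of $\ell$ and $m$ give $\ell>k/8$ and $n\le2g(m+1)\le4gm$. For $S\ni o$, write $X_G(S)=\sum_{i\in G}r_i(\mathbf t^S)$. Robustness and non-negativity imply
$$X_G(S\cup A)\ge X_G(S)\ge X_{G\setminus A}(S)\qquad(A\subseteq G,\ |G|\le k).\tag{6}$$
By feasibility, some block with tree $H$ and backups $B$ has $X_{H\cup B}(N)\le1/m$. For $a\in H$, let $H_a$ be the subtree rooted at $a$. Obtain $S_a$ from $N$ by removing $B$ and the strict ancestors of $a$.

**Every leaf has a large Shapley value.** Fix a leaf $j$ and $q\le n^{-1/g}/8$. The random set $R\subseteq S_j\setminus j$ misses $B$ and the path to $j$, so $v_R=0$. Moreover, $v_{R\cup j}=1$ unless one of the following happens.

- Party $o$ is omitted. This has probability $q\le1/8$.
- Another block loses all its backups. This has probability at most $mq^g\le1/64$.
- Another root-to-leaf path of $H$ is missed. At most $2^{s-1}$ such paths have exactly $s$ nodes off the path to $j$. So this has probability at most $\sum_{s\ge1}2^{s-1}q^s\le1/6$.

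Thus $\Delta_j^{S_j}(q)\ge1/2$, and integration gives $\varphi_j(S_j)\ge n^{-1/g}/16$. It remains to bound $\mu\triangleq\min_j X_j(S_j)$, where the minimum is over the leaves of $H$.

**Claims add up along the tree.** If $a$ has children $a',a''$, then $S_{a'}=S_{a''}=S_a\setminus a$. Applying (6) with $G=H_a$ and $A=\{a\}$ gives
$$X_{H_a}(S_a)\ge X_{H_{a'}}(S_{a'})+X_{H_{a''}}(S_{a''}).$$
By induction, $X_H(N\setminus B)\ge\ell\mu$.

**Backups dilute the claims slowly.** Let $\pi_1,\dots,\pi_g$ be a uniformly random ordering of $B$, and define
$$Q_s=(N\setminus B)\cup\{\pi_1,\dots,\pi_s\},\qquad y_s=\mathbb E\,X_H(Q_s),\qquad z_s=\mathbb E\,X_{\pi_s}(Q_s).$$
Given $Q_s$, the order of its backups is uniform. So $\mathbb E\,X_{\pi_i}(Q_s)=z_s$ for all $i\le s$, whether or not the scheme is symmetric.

Let $h=\lceil k/2\rceil$. Each group below has at most $k$ members, because $|H|\le\lfloor k/2\rfloor$. Taking expectations in (6) gives:

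| Group $G$ | Transition | Inequality |
|---|---|---|
| $H\cup\{\pi_1,\dots,\pi_h\}$ | $Q_0\to Q_h$ | $y_0\le y_h+hz_h$ |
| $H\cup\{\pi_s\}$, for $h<s\le g$ | $Q_{s-1}\to Q_s$ | $y_{s-1}\le y_s+z_s$ |
| $\{\pi_1,\dots,\pi_k\}$ | $Q_s\to Q_k$, for $1\le s\le k$ | $sz_s\le kz_k$ |
| $\{\pi_{s-k+1},\dots,\pi_s\}$, for $k<s\le g$ | $Q_{s-1}\to Q_s$ | $(k-1)z_{s-1}\le kz_s$ |

The first two rows give $y_0\le y_g+hz_h+\sum_{s=h+1}^g z_s$. The third gives $hz_h\le kz_k$ and $\sum_{s=h+1}^k z_s\le2(k-h)z_k\le kz_k$. The fourth gives $z_s\le e^{b(g-s)}z_g$ for $k\le s\le g$. Since $\sum_{i\ge1}e^{-bi}=k-1$ and $bk\ge1$,
$$y_0\le y_g+3k\,e^{b(g-k)}z_g\le y_g+2k\,e^{bg}z_g.$$
Finally, $e^{bg}\ge bg\ge g/k$ and $y_g+gz_g=X_{H\cup B}(N)\le1/m$. Therefore
$$\ell\mu\le y_0\le\frac{2ke^{bg}}{g}\,(y_g+gz_g)\le\frac{2ke^{bg}}{gm}\le\frac{8ke^{bg}}n.$$
As $\ell>k/8$, we obtain $\mu\le64e^{bg}/n$. ∎

### B.2 Proofs of Theorem 5.2 and Corollary 5.3

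At $\mathbf t=\mathbf 0$, the rewards $r_i^\circ$ sum to $v_N$. So $\alpha\le1$ whenever $v_N>0$, which settles $n<8$.

Assume $n\ge8$, so that $L+1\le(n-1)/2$. Choose $T$ with $\sum_{\tau<T}w_\tau\ge1/2$. Then $r_j^\circ(\mathbf t^S)\ge\varphi_j(S)/2$, and Proposition 5.1 gives
$$\alpha\le2^{11}e^{bg+L/g}/n.\tag{7}$$

- If $k\le L$, take $g=\lceil\sqrt{L/b}\,\rceil$. Since $k(k-1)\le L/b\le L^2$, we have $k\le g\le L+1$. Also $bg+L/g\le2\sqrt{bL}+b$ and $e^b\le2$, so (7) gives $\alpha\le2^{12}\Lambda(n,k)$.
- If $k>L$, the scheme is also $k'$-robust for $k'=\lceil L\rceil$. Apply (7) with $k'$ in place of $k$ and $g=k'$. Since $(k'/(k'-1))^{k'}\le4$, we get $\alpha\le2^{13}e/n\le2^{15}\Lambda(n,k)$.

For the corollary, apply Proposition 5.1 with the same $T$, with $k=2$ and with $g=\lceil\varepsilon\log_2n\rceil$. Then $n^{-1/g}\ge2^{-1/\varepsilon}$ and $e^{bg}=2^g\le2n^\varepsilon$. ∎

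### B.3 Proof of Theorem 5.4

Take a complete binary tree of depth $d$. The parties are its $2^{d+1}-2$ non-root nodes, one *specialist* $s_j$ for each leaf $j$, and one party $o$. For a node $a$, let $P_a$ be the set of non-root nodes on the path from the root to $a$, endpoints included. For a leaf $j$, let $W_j$ consist of $o$, $s_j$ and the $d$ siblings of the nodes of $P_j$.

Set $v_C=1$ if $C$ contains some $W_j$, and $v_C=0$ otherwise. This is superadditive for the same reason as (2).

The set $P_j$ is disjoint from $W_j$. It meets every other $W_{j'}$ just below the node where the two paths separate. So the game restricted to $N\setminus P_j$ is the unanimity game on $W_j$. Let $\eta$ be the smallest total paid in any of these $2^d$ games. By F5 and F6,
$$x_{s_j}(N\setminus P_j)\ge\eta/(d+2)\qquad\text{for every leaf }j.$$

Let $G_a$ consist of the strict descendants of $a$ and the specialists of the leaves in its subtree. Put $Y_a=\sum_{i\in G_a}x_i(N\setminus P_a)$. For a child $a'$ of $a$, condition (3) shows that $G_{a'}\cup a'$ receives at least $Y_{a'}$ at $N\setminus P_a$. For the two children $a',a''$, these groups partition $G_a$, so $Y_a\ge Y_{a'}+Y_{a''}$. At the root, feasibility gives $1\ge2^d\eta/(d+2)$.

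For the converse, pay
$$x_i(S)=v_i+\frac1n\max_{C\subseteq S\setminus i}(v_{C\cup i}-v_C-v_i).$$
This is at least $v_i$ and non-decreasing in $S$, which gives (3). Useless parties receive $0$, and two necessary parties each receive $v_S/n$. Let $U_S=v_S-\sum_{i\in S}v_i$. Each maximum is at most $U_S$ by (1) applied to $S$, which gives feasibility. By telescoping along any ordering of $S$, the maxima sum to at least $U_S$. So the total is at least $v_S/n$. ∎

### B.4 Proof of Theorem 6.1

If $U=0$, then $v$ is additive by (1), so $r_i=r_i^\circ=v_i$ and all claims are immediate. Assume $U>0$. Taking $\sigma=v_i$ in (4) gives
$$\psi_i(S)-v_i\ge cU\,\Psi\big((\Delta_i^S-v_i)/U\big)\ge0\qquad(i\in S).\tag{8}$$
For distinct $i,j\in S$ and $R$ as in Lemma B.2, expanding the definitions gives
$$\Delta_i^S(q)-\Delta_j^S(q)=\mathbb E[v_{R\cup i}-v_{R\cup j}].\tag{9}$$

- **Feasibility.** By Lemma B.1(2), the objective in (4) is at most $\sigma+\frac U{2n}+\frac12(\varphi_i(S)-\sigma)$. Hence
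$$\psi_i(S)\le\frac{v_i+\varphi_i(S)}2+\frac U{2n},$$
which also holds for $i\notin S$. Summing over $N$ gives at most $\frac12(\sum_iv_i+v_N+U)=v_N$. Now average over $\tau$.

- **Fairness.** By (1), the argument of $\Psi$ in (8) is at most $1$. Lemma B.1(3) gives $\psi_i(S)-v_i\ge\frac c2(\varphi_i(S)-v_i)$, which is trivial for $i\notin S$. Since $\delta_*\ge1/n$, we have $c/2\le1$, so $r_i\ge\frac c2r_i^\circ$. Finally, $c/2=e^{-b}\Lambda(n,k)/4\ge\Lambda(n,k)/8$.

- **F1 and F2.** These follow from (8).

- **F3.** Here $v_i=v_j$, and each $N_\tau$ contains both parties or neither. If it contains both, then $\Delta_i^{N_\tau}=\Delta_j^{N_\tau}$ by (9). So $\psi_i(N_\tau)=\psi_j(N_\tau)$ for all $\tau$.

- **F4.** Here $v_i\ge v_j$, which handles the times when both are absent. If $S$ contains both, then $\Delta_i^S\ge\Delta_j^S$ by (9). The maximizing $\sigma$ for $j$ is available to $i$, so $\psi_i(S)\ge\psi_j(S)$. For $S=N$, the difference (9) is positive, and Lemma B.1(1) makes the inequality strict. Since $N_\tau=N$ for large $\tau$, we get $r_i>r_j$.

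- **F5.** A useless party has $v_i=0$ and $\Delta_i^S=0$, so $\psi_i(S)=0$ for all $S$.

- **F6.** Here $v_i=v_j=0$. If $S$ lacks $i$ or $j$, then $v$ vanishes on all subsets of $S$, and $\psi_i(S)=\psi_j(S)=0$. Otherwise, (9) vanishes and again $\psi_i(S)=\psi_j(S)$.

- **F7 and F8.** Lowering $t_i$ to $t_i'$ only adds $i$ to the sets $N_\tau$ with $t_i'\le\tau<t_i$. By (8), no term of $r_i$ falls. Under the premise of F8, the set $S=N_{t_i-1}\cup i$ has $\Delta_i^S>v_i$. The term for $\tau=t_i-1$ then rises strictly, by (8) and Lemma B.1(1).

- **F9.** Take distinct $i,j\in S$, and let $\sigma$ attain $\psi_j(S\setminus i)$. Divide the inequality of Lemma B.2 by $U^{1/p(q)}$ and apply Lemma B.1(4):
$$\Psi\Big(\frac{\Delta_j^{S\setminus i}-\sigma}U\Big)\le\Psi\Big(\frac{\Delta_j^{S}-\sigma}U\Big)+\frac1{k-1}\Psi\Big(\frac{\Delta_i^{S}-v_i}U\Big).$$
With (4) and (8), this gives
$$\psi_j(S\setminus i)\le\psi_j(S)+\frac{\psi_i(S)-v_i}{k-1},$$
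which also holds for $j\notin S$. If $i\in G$ and $|G|\le k$, summing over $j\in G\setminus i$ and using $\psi_i(S\setminus i)=v_i$ yields
$$\sum_{j\in G}\psi_j(S\setminus i)\le\sum_{j\in G}\psi_j(S).$$
We can pass from $\mathbf t$ to $\mathbf t'$ by lowering one coordinate in $G$ by one unit at a time. Each step adds one member of $G$ to exactly one set $N_\tau$, so the total reward of $G$ never decreases. ∎
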